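\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\vertiii}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}
\newcommand{\T}{\mathcal T}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Vt}{\widetilde V}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dof}{\mathrm{dof}}
\newcommand{\Iup}{I_{\ell-1}^{\ell}}
\newcommand{\Idown}{I_{\ell}^{\ell-1}}
\newcommand{\Pdown}{P_{\ell}^{\ell-1}}
\newcommand{\Pin}{\Pi^{\nabla}_{\ell}}
\newcommand{\cstab}{c_{\mathrm{STAB}}}
\newcommand{\ctwo}{c_{\mathrm{2lvl}}}
\newcommand{\chat}{\widehat c}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{\textbf{\large A short convergence proof for a multigrid algorithm\\
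for the $p$-version of the Virtual Element Method}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Antonietti, Mascotto and Verani: their W-cycle
$p$-multigrid algorithm for the Virtual Element discretization of the planar Poisson
problem converges uniformly, if the number of Richardson smoothing steps exceeds a
threshold depending on $p$. As in their analysis, the Richardson parameter is an upper
bound for the spectrum. The proof needs no approximation property and no two-level
estimate. It also lowers the sufficient number of steps from order $Q^5$ to order
$Q\log Q$, where $Q$ is the ratio of stability constants that appears in the theorem.
On a fixed mesh, with Gau\ss--Lobatto edge nodes, orthonormal moments and a Richardson
parameter comparable to the largest eigenvalue, we show that order $p^8\log p$ steps suffice.
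\end{abstract}

\section*{Introduction}

Discretizations on polygonal and polyhedral meshes are now a standard tool for partial
differential equations. Among them is the Virtual Element Method (VEM) of \cite{basic},
whose $p$-version goes back to \cite{hpbasic}. The conditioning of the resulting linear
systems was studied numerically in \cite{illcond}. Multigrid solvers on polytopic meshes
have been analysed for Discontinuous Galerkin methods in \cite{AHHSV}, building on
\cite{ASV}, for the lowest order VEM in \cite{ABBV}, within the non-nested framework of
\cite{BPX}, and for Hybrid High-Order methods in \cite{BadiaManyer}.

For the $p$-version VEM, Antonietti, Mascotto and Verani \cite{AMV} designed a W-cycle
whose levels are the degrees $1,\dots,p$. Their main result, Theorem~3.6 (we use the
numbering of the arXiv version), involves a ratio $Q_p$ of four norm equivalence
constants. It states that $m$ Richardson smoothing steps give a contraction factor of
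order $Q_p^{3/2}/\sqrt{1+m}$, once $m$ exceeds a multiple of $Q_p^5$. The only proof we
know of is the original one, which follows the classical scheme of \cite{BrennerScott}.
It establishes a smoothing property in a scale of discrete norms, bounds for the
interspace operators, a bound for the correction step and a two-level theorem, and then
treats the W-cycle as a perturbation of the two-level method.

The purpose of this paper is to prove the same theorem directly, from two observations.
First, $Q_p$ bounds the condition number of the stiffness matrix. Thus the smoother damps
\emph{every} component of the error geometrically, and the coarse correction only has to
be bounded. Second, although the auxiliary spaces used in the algorithm are not nested,
each of them lies in the \emph{standard} Virtual Element space of the next degree, and
this bounds the prolongation in one line. The argument takes about a page and shows that
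order $Q_p\log Q_p$ smoothing steps are enough. We make explicit the conventions under
which the proof in \cite{AMV} is carried out: the stability constants serve both families
of spaces and all levels, and the Richardson parameter is an upper bound for the spectrum,
of at most the size given by these constants.

The theorem is phrased in terms of the stability constants, so their growth in $p$ does
not enter its proof. To leave no difficulty inside these constants, we also prove a
version with explicit powers of $p$, for a fixed mesh and Gau\ss--Lobatto edge nodes.
No result of \cite{AMV} is used. The method and the algorithm are theirs, while the error
recursion \cite{BPX,BrennerScott} and the rate of the Richardson iteration
\cite{Hackbusch} are classical.

Section~\ref{sec:vem} recalls the discretization and Section~\ref{sec:mg} the algorithm.
The convergence theorem is proved in Section~\ref{sec:conv}, and the explicit bounds in
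Section~\ref{sec:explicit}.

We denote by $\|\cdot\|_{0,\omega}$, $\|\cdot\|_{1,\omega}$ and $|\cdot|_{1,\omega}$ the
$L^2$ norm and the $H^1$ norm and seminorm on $\omega$, and by $\PP_k(\omega)$ the
polynomials of degree at most $k$, with $\PP_{-1}=\{0\}$. The notation $x\lesssim y$
stands for $x\le Cy$, with $C$ independent of the degree $p$, the level $\ell$, the number
$m$ and the functions involved. Throughout, $p\ge2$ and $m\ge1$.

\section{The model problem and its Virtual Element discretization}\label{sec:vem}

Given a polygon $\Omega\subset\mathbb R^2$ and $f\in L^2(\Omega)$, we seek
$u\in H^1_0(\Omega)$ with $(\nabla u,\nabla v)_{0,\Omega}=(f,v)_{0,\Omega}$ for all
$v\in H^1_0(\Omega)$. We fix a conforming partition $\T$ of $\Omega$ into simple polygons.
The discrete load plays no role in the convergence of the solver, so we only describe the
spaces and the bilinear forms.

\subsection{The $p$-version Virtual Element space}

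For $\ell\ge1$ and $E\in\T$, let $W_\ell(E)$ consist of the functions in $H^1(E)$ whose
trace is continuous on $\partial E$ and is a polynomial of degree at most $\ell$ on each
edge. The standard local space is
\[
V_\ell(E)=\{v\in W_\ell(E) : \Delta v\in\PP_{\ell-2}(E)\}.
\]
The degrees of freedom (dofs) of level $\ell$ of a function $v\in W_\ell(E)$ are:
\begin{itemize}
\item its values at the vertices and at $\ell-1$ distinct interior nodes of each edge;
\item its moments $|E|^{-1}\int_E v\,q$, where $q$ runs through an $L^2(E)$-orthonormal
basis of $\PP_{\ell-2}(E)$.
\end{itemize}
Let $\Pi^0_k$ be the $L^2(E)$ projector onto $\PP_k(E)$. Knowing the dofs is the same as
knowing $v|_{\partial E}$ and $\Pi^0_{\ell-2}v$. These determine the energy projection
$\Pin v\in\PP_\ell(E)$, defined by
\begin{equation}\label{eq:proj}
(\nabla\Pin v,\nabla q)_{0,E}=(\nabla v,\nabla q)_{0,E}
=-(\Pi^0_{\ell-2}v,\Delta q)_{0,E}+(v,\partial_{\mathbf n}q)_{0,\partial E}
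\quad\forall q\in\PP_\ell(E)
\end{equation}
and by the condition that $v-\Pin v$ has zero mean on $E$ (on $\partial E$ if $\ell=1$).
With $S^E_\ell(u,v)=\sum_i\dof_i(u)\dof_i(v)$, the sum being over the dofs of $E$, the
discrete bilinear form is
\begin{equation}\label{eq:form}
a_\ell(u,v)=\sum_{E\in\T}\Big[(\nabla\Pin u,\nabla\Pin v)_{0,E}
+S^E_\ell(u-\Pin u,v-\Pin v)\Big].
\end{equation}
It depends on $u$ and $v$ only through their dofs of level $\ell$.

\subsection{The auxiliary Virtual Element space}

The algorithm is posed on the following variant \cite{AMV} of the enhanced spaces of
\cite{enhanced}:
\[
\Vt_\ell(E)=\{v\in W_\ell(E) : \Delta v\in\PP_{\ell-1}(E),\
\Pi^0_{\ell-1}v=\Pi^0_{\ell-2}v\}.
\]
The dofs are unisolvent for both $V_\ell(E)$ and $\Vt_\ell(E)$. Indeed, if
$\Delta v\in\PP_k(E)$, $v|_{\partial E}=0$ and $\Pi^0_kv=0$, then
$|v|^2_{1,E}=-(\Delta v,v)_{0,E}=0$. By a dimension count, the trace and $\Pi^0_kv$ can
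therefore be prescribed freely and determine $v$; take $k=\ell-2$ and $k=\ell-1$.

The global spaces $V_\ell$ and $\Vt_\ell$ consist of the continuous functions in
$H^1_0(\Omega)$ whose restrictions lie in the respective local spaces. They have the same
stiffness matrix. It is positive definite: if $a_\ell(v,v)=0$, then on each element $v$
has the dofs of a constant, and these constants vanish by continuity and the boundary
condition. Comparing the definitions, we see that
\begin{equation}\label{eq:incl}
\Vt_{\ell-1}\subset V_\ell,\qquad \ell\ge2 .
\end{equation}

\section{The multigrid algorithm with non-inherited coarse solvers}\label{sec:mg}

\subsection{Space-dependent inner products and stability constants}

Let $(\cdot,\cdot)_\ell$ be the Euclidean inner product of the global vectors of dofs.
Define $A_\ell:\Vt_\ell\to\Vt_\ell$ by $(A_\ell u,v)_\ell=a_\ell(u,v)$, and set
$\vertiii{v}_{1,\ell}=a_\ell(v,v)^{1/2}$. For a linear map between two of the spaces
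$\Vt_\ell$, the symbol $\|\cdot\|$ denotes the operator norm induced by these energy norms.

The \emph{stability constants} are any positive numbers $\alpha_*(p)$, $\alpha^*(p)$,
$\beta_*(p)$, $\beta^*(p)$ such that, for $1\le\ell\le p$,
\begin{align}
\alpha_*(p)|v|^2_{1,\Omega}&\lesssim a_\ell(v,v)\lesssim\alpha^*(p)|v|^2_{1,\Omega}
&&\forall v\in V_\ell\cup\Vt_\ell,\label{eq:alpha}\\
\beta_*(p)|v|^2_{1,\Omega}&\lesssim (v,v)_\ell\lesssim\beta^*(p)|v|^2_{1,\Omega}
&&\forall v\in\Vt_\ell.\label{eq:beta}
\end{align}
They exist because the spaces are finite dimensional. These are the defining inequalities
(15) and (38) of \cite{AMV}, in the form in which they are used there: the first is stated
on the standard space and applied on the auxiliary one, and the constants, which are
treated as powers of $p$, also serve the coarser levels. We put
\begin{equation}\label{eq:Q}
Q_p=\frac{\alpha^*(p)\beta^*(p)}{\alpha_*(p)\beta_*(p)},\qquad
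\Sigma_{p,m}=\frac{Q_p^{3/2}}{\sqrt{1+m}}.
\end{equation}

\subsection{Interspace operators and smoothing scheme}

The prolongation $\Iup:\Vt_{\ell-1}\to\Vt_\ell$ is defined on each element by
\begin{equation}\label{eq:prol}
(\Iup v)|_{\partial E}=v|_{\partial E},\qquad
\Pi^0_{\ell-2}\Iup v=\Pi^0_{\ell-2}v=\Pi^0_{\ell-3}v .
\end{equation}
In other words, $\Iup v$ and $v$ have the same dofs of level $\ell$. The restriction
$\Idown$ is the adjoint of $\Iup$ with respect to $(\cdot,\cdot)_{\ell-1}$ and
$(\cdot,\cdot)_\ell$.

The smoother is the Richardson iteration with a parameter $\Lambda_\ell$, and we always
take $\Lambda_\ell\ge\lmax(A_\ell)$. By \eqref{eq:alpha} and \eqref{eq:beta}, it can be
chosen so that
\begin{equation}\label{eq:Lambda}
\lmax(A_\ell)\le\Lambda_\ell\lesssim\alpha^*(p)/\beta_*(p),\qquad 2\le\ell\le p.
\end{equation}
This is the smoother analysed in \cite{AMV}. (Its definition there also mentions smaller
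parameters, but the analysis, starting from \cite[Lemma~3.1]{AMV}, uses
\eqref{eq:Lambda}.)

One W-cycle $\mathtt{MG}(\ell,g,z^{(0)})$ for $A_\ell z=g$, with initial guess $z^{(0)}$,
returns $A_1^{-1}g$ if $\ell=1$. If $\ell\ge2$, it returns the function $z^{(m+1)}$
computed as follows.
\begin{itemize}
\item \emph{Coarse correction.} With $r=\Idown(g-A_\ell z^{(0)})$, set
\[
z^{(1)}=z^{(0)}+\Iup\,\mathtt{MG}\big(\ell-1,r,\mathtt{MG}(\ell-1,r,0)\big).
\]
\item \emph{Post-smoothing.} For $i=1,\dots,m$, set
$z^{(i+1)}=z^{(i)}+\Lambda_\ell^{-1}(g-A_\ell z^{(i)})$.
\end{itemize}

\subsection{The error propagator}

Let $G_\ell=\Id-\Lambda_\ell^{-1}A_\ell$ and $\Pdown=A_{\ell-1}^{-1}\Idown A_\ell$. Since
$a_{\ell-1}(\Pdown u,v)=a_\ell(u,\Iup v)$, the operators $\Pdown$ and $\Iup$ are adjoint
in the energy inner products, and so $\|\Pdown\|=\|\Iup\|$. One cycle maps the error
$e=z-z^{(0)}$ to $\EE_{\ell,m}e$, where
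\begin{equation}\label{eq:rec}
\EE_{1,m}=0,\qquad
\EE_{\ell,m}=G_\ell^m\Big(\Id-\Iup(\Id-\EE_{\ell-1,m}^2)\Pdown\Big).
\end{equation}
This follows by induction. The coarse problem has the exact solution $\Pdown e$, two
cycles started from zero return $(\Id-\EE^2_{\ell-1,m})\Pdown e$, and each smoothing step
multiplies the error by $G_\ell$.

\section{Convergence analysis of the W-cycle}\label{sec:conv}

The analysis rests on a single number,
\begin{equation}\label{eq:K}
K_p=\max_{2\le\ell\le p}\ \max\Big\{\frac{\Lambda_\ell}{\lmin(A_\ell)},\ \|\Iup\|^2\Big\}\ \ge1 .
\end{equation}
We bound the error propagator in terms of $K_p$, and then $K_p$ in terms of $Q_p$.

\subsection{Contraction by smoothing}

\begin{lem}\label{lem:contr}
Let $\delta=3K_p(1-1/K_p)^m$. If $\delta\le1$, then $\|\EE_{p,m}\|\le\delta$. In
particular, $\|\EE_{p,m}\|\le1/2$ whenever $m\ge K_p\log(6K_p)$.
\end{lem}

\begin{proof}
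The operator $G_\ell$ is self-adjoint with respect to $a_\ell$ and its eigenvalues lie in
$[0,1-1/K_p]$, so $\|G_\ell\|\le1-1/K_p$. If $\|\EE_{\ell-1,m}\|\le1$, then
\eqref{eq:rec} gives
\[
\|\EE_{\ell,m}\|\le(1-1/K_p)^m(1+2K_p)\le\delta\le1 .
\]
Induction from $\EE_{1,m}=0$ proves the first claim. The second follows from
$\delta\le3K_pe^{-m/K_p}$.
\end{proof}

\subsection{Bounds on the spectrum and on the prolongation}

\begin{lem}\label{lem:KQ}
Under \eqref{eq:alpha}, \eqref{eq:beta} and \eqref{eq:Lambda}, we have $K_p\le c_0Q_p$,
where $c_0$ depends only on the constants hidden in these three conditions.
\end{lem}

\begin{proof}
By \eqref{eq:alpha} and \eqref{eq:beta}, $\lmin(A_\ell)\gtrsim\alpha_*(p)/\beta^*(p)$, and
hence $\Lambda_\ell/\lmin(A_\ell)\lesssim Q_p$. Next, let $v\in\Vt_{\ell-1}$. By
\eqref{eq:incl} and \eqref{eq:prol}, $v$ belongs to $V_\ell$ and has the same dofs of
level $\ell$ as $\Iup v$. Applying \eqref{eq:alpha} on $V_\ell$ and then on
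$\Vt_{\ell-1}$, we get
\[
a_\ell(\Iup v,\Iup v)=a_\ell(v,v)\lesssim\alpha^*(p)|v|^2_{1,\Omega}
\lesssim\frac{\alpha^*(p)}{\alpha_*(p)}\,a_{\ell-1}(v,v).
\]
Since $\beta_*(p)\lesssim\beta^*(p)$, this gives $\|\Iup\|^2\lesssim Q_p$.
\end{proof}

\subsection{Convergence of the multilevel algorithm}

We can now prove \cite[Theorem~3.6]{AMV}. There, $\cstab$ and $\ctwo$ are the constants of
a prolongation estimate and of a two-level estimate. Here they may be any positive numbers.

\begin{thm}\label{thm:main}
Let the stability constants be as in \eqref{eq:alpha}--\eqref{eq:beta}, the Richardson
parameters as in \eqref{eq:Lambda}, and $Q_p$, $\Sigma_{p,m}$ as in \eqref{eq:Q}. For any
$\cstab,\ctwo>0$ there is $\chat>\ctwo$, depending only on $\cstab$, $\ctwo$ and the
constant $c_0$ of Lemma~\ref{lem:KQ}, such that the condition
\begin{equation}\label{eq:m}
\sqrt{1+m}>\frac{\cstab^2\,\chat^{\,2}}{\chat-\ctwo}\,Q_p^{5/2}
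\end{equation}
implies $\chat\,\Sigma_{p,m}<1$ and
\[
\vertiii{\EE_{p,m}v}_{1,p}\le\chat\,\Sigma_{p,m}\vertiii{v}_{1,p}\qquad\forall v\in\Vt_p .
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:KQ}, $1\le K_p\le c_0Q_p$. The binomial theorem gives
$(1+m)x(1-x)^m\le1$ for $x\in[0,1]$. Taking $x=1/K_p$, we find that the number $\delta$ of
Lemma~\ref{lem:contr} satisfies
\[
\delta\le\frac{3K_p^2}{1+m}\le\frac{3K_p^3}{1+m}\le3c_0^3\,\Sigma_{p,m}^2 .
\]
Since $1/Q_p\le c_0$, condition \eqref{eq:m} implies
\[
\Sigma_{p,m}<\varepsilon:=\frac{c_0(\chat-\ctwo)}{\cstab^2\,\chat^{\,2}} .
\]
As $\varepsilon\to0$ for $\chat\downarrow\ctwo$, we can fix $\chat>\ctwo$ with
$3c_0^3\varepsilon\le\chat$ and $\chat\,\varepsilon\le1$. Then
$\delta\le\chat\,\Sigma_{p,m}<1$, and Lemma~\ref{lem:contr} concludes the proof.
\end{proof}

\begin{remark}
The two lemmas say more than the theorem. They give a contraction factor that decays
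exponentially in $m$, and that is at most $1/2$, whatever the number of levels, as soon as
$m\ge c_0Q_p\log(6c_0Q_p)$. Condition \eqref{eq:m} asks for order $Q_p^5$ steps. The
square in \eqref{eq:rec} was not exploited, so the same bounds hold for the V-cycle. The
two-level estimate of \cite{AMV} also follows, for every $m$:
\[
\|G_p^m(\Id-I_{p-1}^pP_p^{p-1})\|\le2K_p(1-1/K_p)^{m/2}\le2c_0^{3/2}\,\Sigma_{p,m}.
\]
\end{remark}

\begin{remark}
Since $\|G_p^m\|\le\delta$, the estimate of Theorem~\ref{thm:main} remains true when the
coarse correction is omitted. The theorem therefore does not measure the benefit of the
coarse levels. Neither proof explains the convergence observed in \cite{AMV} with only a
few smoothing steps.
\end{remark}

\section{Explicit bounds in terms of $p$}\label{sec:explicit}

The proof of Theorem~\ref{thm:main} is complete. We now bound $K_p$ by a power of $p$,
without using \eqref{eq:alpha} or \eqref{eq:beta}. In this section the hidden constants
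may depend on the fixed mesh $\T$, and the edge nodes are the Gau\ss--Lobatto nodes, as
in the $p$-explicit estimates of \cite{AMV}.

\begin{thm}\label{thm:explicit}
On a fixed mesh with Gau\ss--Lobatto edge nodes, we have for $\ell\ge2$
\begin{equation}\label{eq:explicit}
\ell^{-2}\lesssim\lmin(A_\ell)\le\lmax(A_\ell)\lesssim\ell^6,\qquad\|\Iup\|^2\lesssim\ell^6 .
\end{equation}
Consequently:
\begin{itemize}
\item[(i)] if $\lmax(A_\ell)\le\Lambda_\ell\lesssim\lmax(A_\ell)$ for $2\le\ell\le p$,
then $\|\EE_{p,m}\|\le1/2$ for $m\ge Cp^8\log p$, with $C$ independent of $p$;
\item[(ii)] if $\lmax(A_\ell)\le\Lambda_\ell\lesssim p^{12}$ for $2\le\ell\le p$, then
the conclusion of Theorem~\ref{thm:main} holds with $Q_p$ replaced by $p^r$, for any
$r\ge14$, and with $\chat$ independent of $p$ and $m$.
\end{itemize}
\end{thm}

The powers given in \cite[(20) and Theorem~2.1]{AMV} for $\alpha_*,\alpha^*,\beta_*,\beta^*$
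are $p^{-6},p^4,p^{-8},1$. They correspond to $\Lambda_\ell\lesssim p^{12}$ and
$Q_p=p^{18}$, that is, to order $p^{90}$ smoothing steps. Part (ii) thus covers the
theorem with these powers substituted.

For $v\in W_\ell(E)$, set
\[
N_{\ell,E}(v)^2=\|v\|^2_{0,\partial E}+\|\Pi^0_{\ell-2}v\|^2_{0,E},
\qquad\text{and let}\qquad N_\ell(v)^2=\sum_{E\in\T}N_{\ell,E}(v)^2 .
\]
On $\Vt_\ell$ this is, up to mesh weights, the auxiliary norm of \cite{AMV}, and we compare
it with the dofs by the same quadrature argument. We then compare it with $a_\ell$
directly, rather than with the $H^1$ seminorm, so that inverse estimates are applied to
polynomials only. This is the fully discrete point of view familiar from Hybrid
High-Order methods; see \cite{Lemaire,bridges}.

\begin{lem}\label{lem:N}
For $\ell\ge1$ and $v\in\Vt_\ell$,
\[
N_\ell(v)^2\lesssim(v,v)_\ell\lesssim\ell^2N_\ell(v)^2,\qquad
N_\ell(v)^2\lesssim a_\ell(v,v)\lesssim\ell^6N_\ell(v)^2 .
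\]
\end{lem}

Besides the trace and Poincar\'e inequalities, the proof uses three classical facts.
First, the $\ell+1$ Gau\ss--Lobatto nodes $\xi_j$ and weights $\rho_j$ of $[-1,1]$ satisfy
\cite[Sections~2.3 and~5.3]{CHQZ}
\begin{equation}\label{eq:GL}
\frac{2}{\ell(\ell+1)}\le\rho_j\le2,\qquad
\int_{-1}^1q^2\le\sum_{j=0}^\ell\rho_j\,q(\xi_j)^2\le3\int_{-1}^1q^2
\quad\forall q\in\PP_\ell .
\end{equation}
Second, the inverse inequality on triangles \cite[Theorem~4.76]{Schwab}, summed over a
fixed triangulation of $E$, gives
\begin{equation}\label{eq:inv}
\|q\|_{1,E}\lesssim\ell^2\|q\|_{0,E}\qquad\forall q\in\PP_\ell(E).
\end{equation}
Third, let $w$ be piecewise $H^1$ on $\T$, and let $[w]$ be its jump on an interior edge
and its trace on a boundary edge. Then \cite{Brenner}
\begin{equation}\label{eq:poinc}
\sum_{E\in\T}\|w\|^2_{1,E}\lesssim\sum_{E\in\T}|w|^2_{1,E}+\sum_{e\text{ edge}}\|[w]\|^2_{0,e}.
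\end{equation}
On a fixed mesh this also follows from Rellich's theorem, since the right-hand side
vanishes only for $w=0$.

\begin{proof}[Proof of Lemma~\ref{lem:N}]
Apply \eqref{eq:GL} on each edge and Parseval's identity to the moments. Together with the
trace inequality, this gives, for all $u\in W_\ell(E)$,
\begin{equation}\label{eq:SN}
N_{\ell,E}(u)^2\lesssim S^E_\ell(u,u)\lesssim\ell^2N_{\ell,E}(u)^2,\qquad
N_{\ell,E}(u)\lesssim\|u\|_{1,E}.
\end{equation}
Summing the first two bounds over the elements proves the claim on $(v,v)_\ell$.

Now let $w=\Pin v$ on each element. Since $[v]=0$ on every edge,
$\sum_e\|[w]\|^2_{0,e}\lesssim N_\ell(v-w)^2$. Hence \eqref{eq:SN}, \eqref{eq:poinc} and
\eqref{eq:form} give the lower bound:
\[
N_\ell(v)^2\lesssim N_\ell(v-w)^2+\sum_{E\in\T}\|w\|^2_{1,E}
\lesssim N_\ell(v-w)^2+\sum_{E\in\T}|w|^2_{1,E}\lesssim a_\ell(v,v).
\]
For the upper bound, take $q=w$ in \eqref{eq:proj}. The trace inequality and
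\eqref{eq:inv}, both applied to $\nabla w$, yield
\[
|w|^2_{1,E}\lesssim N_{\ell,E}(v)\,\|\nabla w\|_{1,E}\lesssim\ell^2N_{\ell,E}(v)\,|w|_{1,E}.
\]
The mean of $w$ on $E$ (on $\partial E$ if $\ell=1$) equals that of $v$, so its modulus is
$\lesssim N_{\ell,E}(v)$. By the Poincar\'e inequality,
$\|w\|_{1,E}\lesssim\ell^2N_{\ell,E}(v)$. Then \eqref{eq:SN} gives
\[
|w|^2_{1,E}+S^E_\ell(v-w,v-w)\lesssim\ell^2\big(N_{\ell,E}(v)^2+\|w\|^2_{1,E}\big)
\lesssim\ell^6N_{\ell,E}(v)^2,
\]
and it remains to sum over $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Lemma~\ref{lem:N} gives $\ell^{-2}(v,v)_\ell\lesssim a_\ell(v,v)\lesssim\ell^6(v,v)_\ell$,
which bounds the spectrum. For $v\in\Vt_{\ell-1}$, definition \eqref{eq:prol} shows that
$N_\ell(\Iup v)=N_{\ell-1}(v)$. Therefore
\[
a_\ell(\Iup v,\Iup v)\lesssim\ell^6N_{\ell-1}(v)^2\lesssim\ell^6a_{\ell-1}(v,v),
\]
and \eqref{eq:explicit} is proved. In case (i) we obtain $K_p\lesssim p^8$, and
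Lemma~\ref{lem:contr} applies. In case (ii) we obtain $K_p\lesssim p^{14}\le p^r$. This
suffices, because the proof of Theorem~\ref{thm:main} uses no property of $Q_p$ other than
$K_p\le c_0Q_p$.
\end{proof}

\begin{remark}
Our argument bypasses two statements in the arXiv version of \cite{AMV} that do not hold
for nodal edge dofs.
\begin{itemize}
\item The proof of Theorem~3.2 there uses the identity
$(\Iup v,\Iup v)_\ell=(v,v)_{\ell-1}$. For $\ell=2$, the left-hand side also contains the
squares of the values of $v$ at the edge midpoints.
\item Theorem~2.1 there states that $\beta^*(p)\lesssim1$. On a triangular mesh with an
interior vertex, the corresponding hat function $\varphi$ lies in $\Vt_p$ for $p\ge3$. It
is at least $1/2$ at half of the nodes of an adjacent edge, so
$(\varphi,\varphi)_p\gtrsim p$ and $\beta^*(p)\gtrsim p$.
\end{itemize}
Theorems~\ref{thm:main} and~\ref{thm:explicit}(ii) show that the convergence theorem is
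unaffected, whether it is read with general stability constants or with the stated powers
of $p$.
\end{remark}

\end{document}
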